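\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\title{On minimax theorems for lower semicontinuous functions:\\ a sharp dimension threshold for the intersection property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study linear spaces $\Phi$ of continuous functions on $\R^n$ which contain the constants, generate all lower semicontinuous functions they minorize, and for which the intersection property of $k$ minorants characterizes the minimax equality, $2\le k\le n+1$. The last requirement is the S-lemma for $k$ functions. No differentiability is assumed. We prove that $\dim\Phi=n+2$ if $n\le 2k-3$, and that $\dim\Phi\le 3k$ if $n=2k-2$, with equality possible exactly for $k=2,3,5,9$. If $n\ge 2k-1$, we construct such spaces of every finite dimension at least $n+2$ and of infinite dimension. Thus, for two functions, the largest dimension is $3$ on the line, $6$ in the plane, and infinite on $\R^n$ for $n\ge3$.
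\end{abstract}

\section{Introduction}

Let $X$ be a topological space, let $Y$ be a nonempty convex subset of a real vector space, and let $a:X\times Y\to\bar\R:=\R\cup\{+\infty\}$ be concave in the second variable. Bednarczuk and Syga \cite{BS14,BS16} showed how to decide whether
\begin{equation}\label{mm}
\sup_{y\in Y}\inf_{x\in X}a(x,y)=\inf_{x\in X}\sup_{y\in Y}a(x,y)
\end{equation}
by looking at elementary minorants of the functions $a(\cdot,y)$. In this paper we study how large the supply of elementary functions in such a theorem can be.

We recall the terminology of abstract convexity \cite{Rub}. For a set $\Phi$ of real functions on $X$ and $f:X\to\bar\R$, put $\supp(f):=\{\varphi\in\Phi:\varphi\le f\}$. The function $f$ is \emph{$\Phi$-convex} if it is the pointwise supremum of $\supp(f)$. We write $[\varphi<\alpha]$ for $\{x\in X:\varphi(x)<\alpha\}$, and similarly for other relations. Functions $\varphi_1,\dots,\varphi_k$ have the \emph{intersection property at the level $\alpha$} if
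$$[\varphi_1<\alpha]\cap\dots\cap[\varphi_k<\alpha]=\emptyset .$$
The criterion under study is the following.
\begin{itemize}
\item[$(I_k)$] For every real $\alpha<\inf_x\sup_y a(x,y)$ there are $y_1,\dots,y_k\in Y$ and $\varphi_i\in\supp a(\cdot,y_i)$ which have the intersection property at the level $\alpha$.
\end{itemize}
On a Hilbert space, \cite{BS16} uses the set
$$\Phi_{lsc}:=\{-b\|\cdot\|^2+\langle \ell,\cdot\rangle+c\ :\ b\ge0,\ \ell\in X,\ c\in\R\}.$$
Its usefulness rests on two facts \cite[Theorems 1.2 and 1.3]{BS16}. Every lower semicontinuous function with a minorant in $\Phi_{lsc}$ is $\Phi_{lsc}$-convex. When the functions $a(\cdot,y)$ are $\Phi_{lsc}$-convex, \eqref{mm} is equivalent to $(I_2)$. Applications to Lagrangian duality are given in \cite{BS20}.

Two members of $\Phi_{lsc}$, however, can have the intersection property only if one is constant or both are affine \cite[Remark 6.2]{BS16}. For arbitrary $\Phi$, the papers \cite{BS14,BS20} replace disjointness of level sets by a stronger condition, which involves all convex combinations of the two functions. One would like to have rich sets $\Phi$, preferably linear spaces, for which both facts remain true as they stand.

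\begin{definition}\label{def}
A \emph{class} on $X$ is a linear space $\Phi$ of continuous real functions which contains the constants. It is \emph{generating} if every lower semicontinuous $f:X\to\bar\R$ with $\supp(f)\neq\emptyset$ is $\Phi$-convex. It is a \emph{$k$-minimax class}, $k\ge2$, if \eqref{mm} is equivalent to $(I_k)$ for all $Y$ and $a$ as above such that every $a(\cdot,y)$ is $\Phi$-convex.
\end{definition}

Our main result, Theorem \ref{main}, says that for $2\le k\le n+1$ the largest dimension of a generating $k$-minimax class on $\R^n$ is
$$
\begin{cases}
n+2&\text{if } n\le 2k-3,\\
\text{at most }3k,\text{ with equality exactly for }k=2,3,5,9,&\text{if } n=2k-2,\\
\text{infinite}&\text{if } n\ge 2k-1.
\end{cases}
$$
In the first range no such class has larger dimension than $\spn\Phi_{lsc}$. The upper bounds hold on every topological $n$-manifold.

The $k$-minimax classes are those for which the S-lemma holds with $k$ functions (Proposition \ref{equiv}). The classical examples are the real quadratic functions for $k=2$ \cite{Yuan}, the complex Hermitian ones for $k=3$ \cite{FY}, and their Jordan-algebraic relatives \cite{Fay}. See the survey \cite{PT}, and \cite{DH,CD} for the S-procedure with general functions. To our knowledge, no generating $2$-minimax class on $\R^n$ of dimension larger than that of the quadratic functions was known.

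The nearest dimension bounds come from differential geometry. Kuiper proved that a smooth closed $n$-manifold which no hyperplane cuts into more than two pieces spans at most $n(n+3)/2$ dimensions. The affine functions on it are thus no more numerous than the quadratic functions on $\R^n$; see \cite{K70,BK}. Tight topological spheres, and tight embeddings of projective planes and similar manifolds, are treated in \cite{KP,K80}. Banchoff's polyhedra \cite{Ban} violate Kuiper's bound, but they have finitely many extreme points, so their affine functions are not generating. In our construction every point is extreme.

Section 2 contains the reduction to the S-lemma and the examples. Sections 3 and 4 treat the range $n\le2k-2$. We first show that minimizers are locally unique, and then find coordinates in which $\Phi$ is spanned by convex functions. Section 5 contains the construction for $n\ge2k-1$. The main results are collected in Section 6.

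\section{The intersection property and convex combinations}

Consider the following condition on a class $\Phi$.
\begin{itemize}
\item[$(S_k)$] If $\varphi_1,\dots,\varphi_k\in\Phi$ and $\max_i\varphi_i\ge0$ on $X$, then some convex combination of $\varphi_1,\dots,\varphi_k$ is nonnegative on $X$.
\end{itemize}
It implies $(S_j)$ for $j\le k$. It is not affected if all functions are multiplied by one positive function, or if $X$ is replaced by a dense subset.

\begin{proposition}\label{equiv}
A class is $k$-minimax if and only if it satisfies $(S_k)$.
\end{proposition}
\begin{proof}
The equality \eqref{mm} always implies $(I_k)$, with $\varphi_i\equiv\alpha$. Assume $(S_k)$, and take $\alpha,y_i,\varphi_i$ as in $(I_k)$. Some convex combination $\sum t_i\varphi_i$ is at least $\alpha$. By concavity, $a(\cdot,\sum t_iy_i)\ge\alpha$. This gives \eqref{mm}.

Conversely, let $\Phi$ be $k$-minimax and let $\max_i\varphi_i\ge0$. Let $Y$ be the unit simplex of $\R^k$ and $a(x,t):=\sum t_i\varphi_i(x)$. The vertices of $Y$ verify $(I_k)$, so $\sup_t\inf_xa(x,t)\ge0$. The supremum is attained by upper semicontinuity.
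\end{proof}

By the separation theorem, $(S_k)$ can be restated as follows. If the convex hull of the range of $(\varphi_1,\dots,\varphi_k)$ meets the open negative orthant, then so does the range itself. We verify this with a well-known observation.

\begin{proposition}\label{faces}
Let $K\subset\R^N$ be compact and convex, let $y\in K$, and let $\varphi_1,\dots,\varphi_k$ be affine. Then some face of $K$ of dimension at most $k-1$ contains a point $y'$ with $\varphi_i(y')\le\varphi_i(y)$ for all $i$.
\end{proposition}
\begin{proof}
Let $y'$ be an extreme point of $K\cap\bigcap_{i<k}[\varphi_i=\varphi_i(y)]$ which minimizes $\varphi_k$ on this set. If $y'$ were relatively interior to a face of $K$ of dimension at least $k$, the set would contain a segment centred at $y'$.
\end{proof}

\begin{example}\label{ex}
(a) The class $\spn\Phi_{lsc}$ on $\R^n$ has dimension $n+2$. After division by $1+|x|^2$ and stereographic projection, it consists of the affine functions on a punctured $n$-sphere. By Proposition \ref{faces}, it satisfies $(S_k)$ for $k\le n+1$.

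(b) Let $\mathbb F$ be the real numbers, the complex numbers, the quaternions or the octonions, and let $d=\dim_\R\mathbb F$. On $\mathbb F^2=\R^{2d}$ take the class spanned by $1,|z_1|^2,|z_2|^2$ and the real coordinates of $z_1$, $z_2$ and $z_1\bar z_2$. Its dimension is $3d+3$. After division by $1+|z|^2$, it consists of the affine functions on a dense set of extreme points of the set of positive semidefinite Hermitian $3\times3$ matrices over $\mathbb F$ with trace one. The proper faces of this set are points and $(d+1)$-dimensional balls \cite{FK}. Hence $(S_{d+1})$ holds; compare \cite{Fay}.

Both classes are linear spaces containing $\Phi_{lsc}$, so they are generating.
\end{example}

\begin{proposition}\label{global}
Let $\Phi$ be a generating class satisfying $(S_2)$. Then, for each $p\in X$,
\begin{equation}\label{peak}
\text{every neighbourhood of $p$ contains a set $[\psi<0]\ni p$ with $\psi\in\Phi$.}
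\end{equation}
Moreover, every local minimizer of a function from $\Phi$ is a global one.
\end{proposition}
\begin{proof}
The characteristic function of an open set is $\Phi$-convex, which gives \eqref{peak}. Suppose $\varphi\ge\varphi(p)=0$ on a set $[\psi<0]\ni p$. By $(S_2)$, $t\varphi+(1-t)\psi\ge0$ for some $t\in[0,1]$. Evaluation at $p$ gives $t=1$.
\end{proof}

In particular, a member of $\Phi$ which vanishes on a nonempty open set vanishes identically.

\section{The intersection property and uniqueness of minimizers}

In this section and the next one, $\Phi$ is a generating class satisfying $(S_k)$ on a topological manifold $X_0$ of dimension $n$, without boundary, and
$$1\le n\le2k-2 .$$

We first compactify. By \eqref{peak}, there is $\psi_0\in\Phi$ such that $[\psi_0<0]$ is relatively compact and $[\psi_0<-1]\ne\emptyset$. For $\chi\in\Phi$ and small $\eps>0$, the functions $\psi_0\pm\eps\chi$ have local minimizers, so they are bounded below. Hence $w:=\psi_0-\min\psi_0+1$ is positive and $\chi/w$ is bounded for all $\chi\in\Phi$. We replace $\Phi$ by $\Phi/w$ and extend its members to the \v{C}ech--Stone compactification $X$ of $X_0$.

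The new class has the same dimension and satisfies $(S_k)$. The set $X_0$ is open in $X$, and \eqref{peak} holds at its points. We equip $\Phi$ with the supremum norm. We choose $\psi_0$ again in the new class, with $[\psi_0<0]\subset X_0$ and $[\psi_0<-1]\neq\emptyset$.

Fix an open set $U\subset[\psi_0<-1]$ homeomorphic to $\R^n$. Let
$$q:X\to U\cup\{\infty\}=S^n\subset\R^{n+1}$$
be the map which collapses $X\setminus U$ to $\infty$. Call a finite-dimensional subspace $V\subset\Phi$ \emph{$\eps$-fine} if it contains $1$ and finitely many functions $\psi_i$ such that the sets $[\psi_i<0]$ cover $X$ and $\diam q([\psi_i<0])<\eps$. Every finite-dimensional subspace lies in an $\eps$-fine one. Indeed, $q$ is constant on $[\psi_0>-1]$, and \eqref{peak} applies on the compact set $[\psi_0\le-1]$.

Let $T(\varphi)$ be the set of minimizers of $\varphi\in\Phi$. For a given $V$, let $e:X\to V^*$ be the evaluation map. We regard members of $V$ also as linear functions on $V^*$.

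We use two auxiliary facts. First, let $B$ be a closed ball or a sphere, let $g$ be a continuous map of $B$ into an open set $U'\subset U$, and let $\eps>0$. There is a Lipschitz map $u$ of $B$ into a finite-dimensional subspace of $\Phi$ such that
\begin{equation}\label{family}
g(z)\in[u(z)<0]\subset\{x\in U':|q(x)-q(g(z))|<\eps\}\qquad(z\in B).
\end{equation}
To obtain it, cover $g(B)$ by finitely many small sets $[\psi_i<0]\subset U'$. Then combine the $\psi_i$ with a Lipschitz partition of unity subordinate to the preimages of these sets.

The second fact goes back to Anderson and Klee \cite{AK}.

\begin{proposition}\label{sing}
Let $F$ be a proper lower semicontinuous convex function on $\R^N$, and let $j\le N$. The set of points $u$ with $\dim\partial F(u)\ge j$ is covered by countably many Lipschitz images of $\R^{N-j}$.
\end{proposition}
\begin{proof}
For such $u$, the convex set $u+\partial F(u)$ meets an affine subspace obtained by giving rational values to $j$ coordinates. The $1$-Lipschitz map $(I+\partial F)^{-1}$ sends the common point to $u$.
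\end{proof}

\begin{proposition}\label{small}
Let $V$ be $\eps$-fine, $u\in V$ and $T=T(u)$. If $\conv e(T)\subset e(X)$, then $\diam q(T)\le2\eps$. This inclusion holds whenever $\dim\conv e(T)\le k-1$.
\end{proposition}
\begin{proof}
Let $x,x'\in T$. The segment $[e(x),e(x')]\subset e(X)$ is covered by the open half-spaces $\{\psi_i<0\}$ of $V^*$. Each half-space which meets the segment contains an endpoint. By connectedness, some point $e(z)$ of the segment shares one half-space with $e(x)$ and one with $e(x')$. Hence $|q(x)-q(x')|\le2\eps$.

Now let $\dim\conv e(T)\le k-1$ and $\min u=0$. Suppose that $c\in\conv e(T)\setminus e(T)$. Take a small simplex around $c$ in the affine hull of $e(T)$. Its facets give $\varphi_1,\dots,\varphi_k\in V$ which are negative at $c$ and satisfy $\max_i\varphi_i>0$ on $T$. By compactness, $\max_i(\varphi_i+Lu)\ge0$ on $X$ for large $L$. All the functions $\varphi_i+Lu$ are negative at $c\in\conv e(X)$. This contradicts $(S_k)$.
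\end{proof}

\begin{proposition}\label{homotopy}
Let $\varphi\in\Phi$, $0\le j\le k-2$, and let $g:S^j\to U\cap[\varphi<0]$ be continuous. Then $g$ is null-homotopic in every open set $W\subset S^n$ which contains $q([\varphi\le0])$.
\end{proposition}
\begin{proof}
Take $u$ from \eqref{family} with $U'=U\cap[\varphi<0]$. Extend it to the ball $B^{j+1}$ by
$$u(tz):=tu(z)+(1-t)\varphi\qquad(z\in S^j,\ 0\le t\le1).$$
The function $u(tz)$ is negative at $g(z)$ and nonnegative outside $[\varphi<0]$. Let $V$ be an $\eps$-fine space containing the range of $u$. For all sufficiently small $v\in V$, we have $T(u(b)+v)\subset[u(b)<0]$ for every $b\in B^{j+1}$.

The superdifferential of the concave function $\chi\mapsto\min\chi$ on $V$ is $\conv e(T(\chi))$. Let $Z\subset V$ be the set where its dimension is at least $k$. Since $j+1<k$, Proposition \ref{sing} shows that $Z-u(B^{j+1})$ has measure zero. Choose a small $v$ outside this set.

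By Proposition \ref{small}, the upper semicontinuous multifunction $b\mapsto q(T(u(b)+v))$ has values of diameter at most $2\eps$. A partition of unity gives a continuous map $G:B^{j+1}\to\R^{n+1}$ which stays within $3\eps$ of these values. For small $\eps$, the map $G/|G|$ takes its values in $W$. Its restriction to $S^j$ is close to $g$, and hence homotopic to $g$ in $W$.
\end{proof}

The passage from acyclicity to convexity in the next proof follows Kuiper's treatment of top-sets \cite{K80}.

\begin{theorem}\label{unique}
If $\varphi\in\Phi$ and $T(\varphi)\subset U$, then $T(\varphi)$ is a single point.
\end{theorem}
\begin{proof}
Let $T=T(\varphi)$ and $\min\varphi=0$. We first show that the reduced rational \v{C}ech cohomology of $T$ vanishes.

For small $c>0$ the sets $[\varphi<c]$ lie in $U$, and they form a base of neighbourhoods of $T$. They are $(k-2)$-connected, by Proposition \ref{homotopy} applied to $\varphi-c'$ with $c'<c$. This settles the degrees $i\le k-2$.

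Next, let $j\le\min(k-2,n-1)$. A map $S^j\to S^n\setminus T$ can be pushed off $\infty$, and then it lands in $U\cap[\varphi>c]$ for some $c>0$. By Proposition \ref{homotopy} applied to $c-\varphi$, it is null-homotopic in $S^n\setminus T$. Thus $\tilde H_j(S^n\setminus T)=0$ for these $j$. For $i\ge k-1$ we have $n-1-i\le n-k\le k-2$. Alexander duality therefore gives
$$\check H^i(T)\cong\tilde H_{n-1-i}(S^n\setminus T)=0 .$$

Let $V\ni\varphi$ be $\eps$-fine, and identify $V$ with $V^*$ by a scalar product. Let $D\subset V$ be a closed ball about $0$, of radius $\rho$ so small that $T(\varphi+v)\subset U$ for $v\in D$. The set
$$\Gamma:=\{(v,x):v\in D,\ x\in T(\varphi+v)\}$$
is compact and metrizable. By the above, its projection to $D$ has acyclic fibres. By the Eilenberg--Montgomery theorem \cite{EM}, every continuous map $\Gamma\to D$ agrees with this projection at some point.

Suppose that $c\in\conv e(T)\setminus e(X)$. Then there is $(v,x)\in\Gamma$ with $v=\rho(e(x)-c)/|e(x)-c|$. But $x$ minimizes $\varphi+v$, so $\varphi(x)+\langle v,e(x)\rangle\le\langle v,c\rangle$. This gives $\langle v,e(x)-c\rangle\le0$, which is impossible. By Proposition \ref{small}, $\diam q(T)\le2\eps$. Since $\eps$ is arbitrary, the theorem follows.
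\end{proof}

\section{The intersection property in convex coordinates}

The set $\mathcal O:=\{\varphi\in\Phi:T(\varphi)\subset U\}$ is open. By Theorem \ref{unique}, each $\varphi\in\mathcal O$ has a unique minimizer $x_\varphi$. By compactness, $x_\varphi$ depends continuously on $\varphi$.

\begin{proposition}\label{chart}
There are $\psi,\ell_1,\dots,\ell_n\in\Phi$ such that $\ell=(\ell_1,\dots,\ell_n)$ maps an open subset of $U$ homeomorphically onto an open ball $\Omega\subset\R^n$. In these coordinates, $\psi+\chi$ is strictly convex on $\Omega$ for all $\chi\in\Phi$ of sufficiently small norm.
\end{proposition}
\begin{proof}
Apply \eqref{family} to the inclusion of a closed ball $B\subset U$. Let $V\ni1$ be a finite-dimensional space containing the range of $u$. The map $z\mapsto x_{u(z)}$ is close to the identity. By Brouwer's theorem, its range contains a closed ball $B'$. Each point of $B'$ is the unique minimizer of a member of $V$, so $e$ is injective on $B'$.

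Up to sign, $P_x:=\{\varphi\in V:x\in T(\varphi)\}$ is the normal cone to $\conv e(X)$ at $e(x)$. Suppose that $\spn P_x$ had codimension at most $n-1$ for all $x\in B'$. By Proposition \ref{sing}, $e(B')$ would have $n$-dimensional Hausdorff measure zero. This is impossible for a set of topological dimension $n$ \cite[Chapter VII]{HW}.

Hence there are $\psi\in V\cap\mathcal O$, with minimizer $p$, and functions $\ell_1,\dots,\ell_n\in V$ which are linearly independent modulo $\spn P_p$. We may assume $\ell(p)=0$. For $w\neq0$, the point $p$ does not minimize $\psi-\langle w,\ell\rangle$. Therefore $\min(\psi-\langle w,\ell\rangle)<\min\psi$.

Fix $\rho>0$ such that $\psi-\langle w,\ell\rangle\in\mathcal O$ for $|w|\le\rho$. For small $\chi\in\Phi$ and $c\in\R^n$, the concave function
$$w\mapsto\min_X\big(\psi+\chi-\langle w,\ell-c\rangle\big),\qquad|w|\le\rho,$$
attains its maximum at an interior point $w$. Since minimizers are unique, this function is differentiable. Its gradient vanishes at $w$, so the minimizer $x$ of $\psi+\chi-\langle w,\ell\rangle$ satisfies $\ell(x)=c$.

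Thus $x=x(\chi,c)$ is the unique minimizer of $\psi+\chi$ on $[\ell=c]$. Passing to convergent subsequences of the multipliers $w$, we see that $x(\chi,c)$ is continuous. By invariance of domain, $x(0,\cdot)$ is a homeomorphism onto an open neighbourhood of $p$, with inverse $\ell$. For all smaller $\chi$ and $c$, the point $x(\chi,c)$ lies in this neighbourhood, so it equals $x(0,c)$. Consequently $\psi+\chi$ has a strictly supporting affine function at every point of a fixed ball $\Omega$.
\end{proof}

We identify $\Omega$ with its preimage in $U$ and put $A:=\spn\{1,\ell_1,\dots,\ell_n\}$. On $\Omega$, all members of $\Phi$ are differences of convex functions, so they are locally Lipschitz. We say that $\varphi\in\Phi$ is \emph{subdifferentiable} at $x\in\Omega$ if $\varphi+m$ attains its minimum over $\Omega$ at $x$ for some $m\in A$. For fixed $\varphi$, the set of such $x$ is closed in $\Omega$.

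\begin{proposition}\label{index}
Let $\varphi\in\Phi$, and let $H\subset\R^n$ be an affine subspace of codimension $j\le k-2$. If the restriction of $\varphi$ to $H\cap\Omega$ has a local minimum at $x$, then $\varphi$ is subdifferentiable at $x$.
\end{proposition}
\begin{proof}
Choose $m_0,\dots,m_j\in A$ which vanish on $H$ and satisfy $\max_im_i\ge\operatorname{dist}(\cdot,H)$. Let $L$ be a Lipschitz constant of $\varphi$ near $x$, and put $\varphi_i:=\varphi-\varphi(x)+Lm_i$. Then $\max_i\varphi_i\ge0$ on some set $[\chi<0]\ni x$ with $\chi\in\Phi$. Apply $(S_k)$ to $\varphi_0,\dots,\varphi_j,\chi$. Evaluation at $x$ shows that $\chi$ has weight zero. So a convex combination of the $\varphi_i$ is nonnegative and vanishes at $x$.
\end{proof}

The Hessian of a strictly convex function may vanish almost everywhere, so we cannot use second derivatives. We use an affine rescaling instead, in the spirit of Caffarelli's normalization of sections \cite{Caf}. The centres have to be chosen so that the limit does not degenerate.

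\begin{proposition}\label{blow}
Let $\psi$ be strictly convex near $p\in\R^n$. There are an open ball $B$ about $0$, invertible affine maps $\Lambda_i$ converging to the constant map $p$, numbers $h_i>0$ and affine functions $m_i$ with the following property. The functions $(\psi\circ\Lambda_i-m_i)/h_i$ converge uniformly on $B$ to a convex function which is affine on no segment centred at $0$.
\end{proposition}
\begin{proof}
We may assume that $p=0$ and $\psi\ge\psi(0)=0$. We may also assume that $\psi$ is Lipschitz on a closed ball $2B_0$ about $0$ and equals $+\infty$ outside it. For $y\in B_0$ and small $h>0$ put
$$M_h(y):=\{v:\psi(y+v)+\psi(y-v)-2\psi(y)\le h\},\qquad \mu_h(y):=(\psi(y)+h)^n\vol M_h(y).$$
The sets $M_h(y)$ are symmetric convex bodies with $\vol M_h(y)\ge ch^n$, where $c>0$ is a constant. Choose $x_h\in B_0$ with $\mu_h(x_h)\le2\inf_{B_0}\mu_h$. Since $\mu_h(0)=o(h^n)$, we have $\psi(x_h)\to0$ as $h\to0$. Also $\psi\le2\psi(x_h)+h$ on $x_h+M_h(x_h)$, so these sets shrink to $0$.

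By John's theorem, there is a linear map $L_h$ such that $L_h^{-1}M_h(x_h)$ lies between the balls of radii $1$ and $\sqrt n$. Using a subgradient of $\psi$ at $x_h$, write
$$\psi(x_h+L_hz)=\psi(x_h)+\langle\xi_h,z\rangle+hg_h(z),\qquad g_h\ge g_h(0)=0 .$$
Then
\begin{equation}\label{john}
g_h(z)\le1\ \text{ for }|z|\le1,\qquad g_h(z)+g_h(-z)>1\ \text{ for }|z|>\sqrt n .
\end{equation}
Since $\psi\ge0$, it follows that $|\xi_h|\le\psi(x_h)+h$.

We claim that for each $R\ge1$ there is $c_R>0$ such that, for small $h$,
\begin{equation}\label{open}
|z|\le R,\quad g_h(z)\le R,\quad |w|\le c_R\quad\Longrightarrow\quad g_h(z+w)\le2R+1 .
\end{equation}
Indeed, the point $y=x_h+L_hz$ lies in $B_0$ and satisfies $\psi(y)+h\le(2R+1)(\psi(x_h)+h)$. By the choice of $x_h$, the volume of $M:=L_h^{-1}M_h(y)$ is bounded below in terms of $R$ and $n$. For $w\in M$ we have $g_h(z\pm w)\le2R+1$. The identity
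$$\pm\frac{w}{R+1}=\frac1{R+1}(z\pm w)+\frac R{R+1}\Big(-\frac zR\Big)$$
then gives $g_h(\pm w/(R+1))\le3$. By convexity and \eqref{john}, $|w|\le6\sqrt n(R+1)$. A symmetric convex set with these bounds on its volume and diameter contains a ball about $0$ of some radius $c_R$. This proves \eqref{open}.

Along some sequence $h_i\to0$, the functions $g_{h_i}$ epi-converge to a lower semicontinuous convex function $g\ge g(0)=0$. By \eqref{open}, the domain of $g$ is open. The convergence is locally uniform on it \cite[Theorems 7.6 and 7.17]{RW}.

If the epigraph of $g$ contained a line, then $g$ would vanish on a line through $0$, contrary to \eqref{john}. Hence the epigraph has an extreme point $(z_0,g(z_0))$. Take $\Lambda_i(z):=x_{h_i}+L_{h_i}(z_0+z)$ and a small ball $B$.
\end{proof}

\begin{theorem}\label{rigid}
Let $\Phi$ be a generating class satisfying $(S_k)$ on a topological $n$-manifold, $n\ge1$. If $n\le2k-3$, then $\dim\Phi=n+2$. If $n=2k-2$, then $\dim\Phi\le3k$, and equality implies $k\in\{2,3,5,9\}$.
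\end{theorem}
\begin{proof}
Put $d:=k-1$. Let $V\subset\Phi$ be a finite-dimensional space containing $A$ and $\psi$. Put $\nu:=\dim V-n-1\ge1$. It suffices to estimate $\nu$.

\emph{Step 1: a cone of convex functions.} For $x\in\Omega$, let $C_x$ be the closed convex cone of all $\varphi\in V$ which are subdifferentiable at $x$. It contains $\psi$ in its interior, and $C_x\cap(-C_x)=A$. Fix a countable dense subset of $V$. By Baire's theorem, there is $p\in\Omega$ which lies on the boundary of none of the closed sets $\{x:\varphi\in C_x\}$, with $\varphi$ in this subset.

Put $C:=C_p$. Each $\varphi\in\inte C$ is a convex combination of members of $C$ taken from the dense subset. So $\varphi$ is subdifferentiable at all points near $p$, and hence convex near $p$.

Apply Proposition \ref{blow} to $\psi$ and $p$. Choose a basis of $V$ modulo $A$ consisting of functions $\varphi$ such that $\varphi$ and $2\psi-\varphi$ are convex. Subtract from $\varphi\circ\Lambda_i/h_i$ and from $(2\psi-\varphi)\circ\Lambda_i/h_i$ supporting affine functions at $0$. We obtain nonnegative convex functions whose sums are uniformly bounded on $B$. Along a subsequence they converge locally uniformly.

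This gives a linear map $\varphi\mapsto\hat\varphi$ from $V/A$ to the continuous functions on $B$. Here $\hat\varphi$ is a locally uniform limit of the functions $\varphi\circ\Lambda_i/h_i$ corrected by affine functions. It is convex for $\varphi\in\inte C$, and by continuity for $\varphi\in C$. The function $\hat\psi$ is affine on no segment centred at $0$.

\emph{Step 2: flat directions.} For $\theta\in C$ and $z\in B$, consider the linear space
$$E(\theta,z):=\{v:\hat\theta\text{ is affine on }[z-sv,z+sv]\text{ for some }s>0\}.$$
We claim that
\begin{equation}\label{flat}
\dim E(\theta,z)\ge d\qquad(\theta\in\partial C,\ z\in B).
\end{equation}
Otherwise $H:=z+E(\theta,z)^\perp$ has codimension at most $k-2$. Let $D\subset B$ be a small closed ball of $H$ centred at $z$. The point $(z,\hat\theta(z))$ is extreme in the epigraph of $\hat\theta|_D$. Hence there is an affine function $m$ such that $\hat\theta-m$ is negative at $z$ and positive on the relative boundary of $D$.

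For small $\eps>0$, the same is true of $\hat\varphi-m$, where $\varphi:=\theta-\eps\psi\notin C$. So for large $i$ the sum of $\varphi$ and an affine function has a local minimum on $\Lambda_i(H)$, at a point $x_i\to p$. By Proposition \ref{index}, $\varphi\in C_{x_i}$. Hence $\varphi\in C$, a contradiction.

\emph{Step 3: the case $n<2d$.} From now on we regard $C$ as a pointed cone in the $\nu$-dimensional space $V/A$. Put $E_\theta:=E(\theta,0)$. By convexity,
$$E_{\theta+\theta'}=E_\theta\cap E_{\theta'}\qquad(\theta,\theta'\in C).$$
Since $E_\psi=\{0\}$, it follows that $E_\theta=\{0\}$ for $\theta\in\inte C$.

Suppose that $\nu\ge2$. Let $\Sigma$ be the relative boundary of a compact base of $C$ through $\psi$. Radial projection from $\psi$ identifies $\Sigma$ with $S^{\nu-2}$. For antipodal $\theta,\theta'\in\Sigma$ we have $\theta+\theta'\in\inte C$, and so $E_\theta\cap E_{\theta'}=\{0\}$. By \eqref{flat}, $n\ge2d$. Thus $\nu=1$ whenever $n\le2k-3$.

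\emph{Step 4: the case $n=2d$.} Let $\nu\ge2$. Step 3 shows that $\dim E_\theta=d$ for all nonzero $\theta\in\partial C$. Two spaces $E_\theta,E_{\theta'}$ with $\theta,\theta'\in\Sigma$ are therefore equal or complementary, according as $\theta+\theta'$ lies in $\partial C$ or in $\inte C$.

For $\theta\in\Sigma$, the function $\hat\theta$ is affine on the whole of $B\cap E_\theta$. To see this, let $F\subset B\cap E_\theta$ be the set where $\hat\theta$ agrees with the affine function that represents it on $E_\theta$ near $0$. This set is convex and relatively closed. For $z\in F\setminus\{0\}$, the point $0$ is interior to a segment of $F$ ending at $z$. Convexity then gives $E(\theta,z)\subset E_\theta$, and \eqref{flat} gives equality. So $F$ is also relatively open, and $F=B\cap E_\theta$.

Consequently, if $\theta_i\to\theta$ in $\Sigma$ and $E_{\theta_i}\to E$, then $\hat\theta$ is affine on $B\cap E$, so $E=E_\theta$. Thus $\theta\mapsto E_\theta$ is continuous on $\Sigma$.

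Let $\mathcal E:=\{E_\theta:\theta\in\Sigma\}$. Fix $E_0\in\mathcal E$ and $v\notin E_0$. Each $E\in\mathcal E\setminus\{E_0\}$ meets $v+E_0$ in exactly one point $\sigma(E)$. With $\sigma(E_0):=\infty$ we get a continuous injection
$$\sigma:\mathcal E\to(v+E_0)\cup\{\infty\}=S^d .$$
The map $\theta\mapsto\sigma(E_\theta)$ from $S^{\nu-2}$ to $S^d\subset\R^{d+1}$ identifies no antipodal points. By the Borsuk--Ulam theorem, $\nu-2\le d$. Hence $\dim V\le3d+3=3k$.

If equality holds, the same theorem shows that $\sigma$ is onto, for every choice of $v$. Then $\mathcal E$ is a $d$-sphere and its members cover $\R^{2d}$. The unit sphere bundle of the tautological vector bundle over $\mathcal E$ therefore has total space $S^{2d-1}$. By the Gysin sequence, the Stiefel--Whitney class $w_d$ of this bundle is nonzero. Over $S^d$ this is possible only for $d=1,2,4,8$ \cite{Mil}.
\end{proof}

\section{The intersection property for $n\ge2k-1$}

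In this section $n\ge2k-1$ and $I=[0,1]$. The space $X$ is the $n$-sphere, realized as the boundary of a simplex $\Delta\subset\R^{n+1}$ with $0$ in its interior. We construct embeddings of $X$ on which the affine functions form a generating class satisfying $(S_k)$. For standard facts on piecewise linear (PL) topology we refer to \cite{RS,Zee}.

\begin{definition}
Let $N=n+1+m$ with $m\ge0$. A \emph{model} $(Q,E)$ in $\R^N$ consists of
\begin{itemize}
\item[(a)] a simple $N$-dimensional polytope $Q$ whose facets are divided into \emph{good} and \emph{bad} ones, so that every vertex lies in at least $k$ good facets;
\item[(b)] a PL homeomorphism $E:X\times I^m\to M$ onto the union $M$ of the good facets.
\end{itemize}
We denote by $r:M\to X$ the first component of $E^{-1}$.
\end{definition}

An example is $Q=\Delta\times I^m$ with $M=X\times I^m$. In any model, a face of dimension at most $k-1$ lies in at least $N-k+1$ facets, and at most $N-k$ of them are bad. Hence
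\begin{equation}\label{skel}
M\text{ contains all faces of $Q$ of dimension at most }k-1 .
\end{equation}
This will give $(S_k)$. To obtain a generating class on $X$, we make both the good facets and the fibres of $r$ small. Below, $d_H$ is the Hausdorff distance.

\begin{proposition}\label{round}
For every model $(Q,E)$ and $\eta>0$ there is a model $(Q',E')$ whose good facets have diameter less than $\eta$, with $d_H(Q,Q')<\eta$ and $|E'-E|<\eta$.
\end{proposition}
\begin{proof}
Write $Q=\bigcap_i[\lambda_i\ge0]$, with one affine function $\lambda_i$ for each facet. Let $\lambda_i'$ be the linear part of $\lambda_i$. Since $Q$ is simple, there are $\delta>0$ and a polytope $O$ with $Q\subset\inte O$ such that, at each $y\in O$, the forms $\lambda_i'$ with $\lambda_i(y)\le2\delta$ are linearly independent.

Put $\gamma_i:=0$ for bad $i$. For good $i$ put
$$\gamma_i:=\max_j\gamma_{ij},\qquad\gamma_{ij}(y):=2\langle y,z_j\rangle-|z_j|^2+b_{ij}.$$
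Here $\{z_j\}$ is a fine finite net in $O$ and the constants $b_{ij}$ are small, so that the sets $O\cap[\gamma_i=\gamma_{ij}]$ have diameter less than $\eta$. Let $Q':=\bigcap_i[\lambda_i\ge\eps\gamma_i]$.

Triangulate $O$ so that, on each simplex, every $\gamma_i$ is affine and every $\lambda_i$ varies by less than $\delta$. At each vertex $y$, choose a vector $W(y)$ with $\lambda_i'(W(y))=\gamma_i(y)$ whenever $\lambda_i(y)\le2\delta$. Extend $W$ affinely over the simplices. Then $\lambda_i'\circ W=\gamma_i$ on $O\cap[\lambda_i\le\delta]$.

For small $\eps$, the map $\Theta:=\mathrm{id}-\eps W$ is a PL embedding of $O$ whose range contains $Q$. The functions $\lambda_i\circ\Theta$ and $\lambda_i-\eps\gamma_i$ coincide on $O\cap[\lambda_i\le\delta]$ and are positive on the rest of $O$. Hence $\Theta$ maps $Q'$ onto $Q$, and it maps $Q'\cap[\lambda_i=\eps\gamma_i]$ onto the $i$-th facet.

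The polytope $Q'$ is defined by the bad inequalities $\lambda_i\ge0$ and the good inequalities $\lambda_i\ge\eps\gamma_{ij}$. Suppose that more than $N$ of them are active at a vertex. Choose $N+1$ active ones whose linear parts span $(\R^N)^*$. The linear relation between these linear parts involves a good inequality, since the bad ones are independent. The constant terms satisfy the same relation, which is a nontrivial affine equation for the $b_{ij}$.

Choose the $b_{ij}$ in advance so as to violate all such equations for all $\eps\in\{1,\frac12,\frac13,\dots\}$. For small $\eps$ in this set, $Q'$ is simple. At most $N-k$ bad facets meet at any of its points, because this is so in $Q$. Put $E':=\Theta^{-1}\circ E$.
\end{proof}

The next proposition folds $X\times I$ into itself so that the intervals become short. It is the only place where $n\ge2k-1$ is needed. Playing a skeleton against its dual skeleton is a device from the theory of dimension-raising maps and Menger compacta \cite{Cer,Bes}.

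\begin{proposition}\label{fold}
Let $T_0$ be a triangulation of $X$ and let $\eta>0$. There are a polyhedron $P\subset X$ and a PL function $G:X\times I\to[0,\infty)$ such that
\begin{itemize}
\item[(i)] $G^{-1}(0)\subset P\times I$, and $\dim(P\cap\sigma)\le\dim\sigma-k$ for every $\sigma\in T_0$ which meets $P$;
\item[(ii)] for every sufficiently small $s>0$ there are a PL homeomorphism $J:X\times I\to[G\ge s]$ and a function $b:X\to I$ with $|J(x,t)-(x,b(x))|<\eta$ for all $x,t$.
\end{itemize}
\end{proposition}
\begin{proof}
Take a fine triangulation of $X$ and its barycentric subdivision $T'$. Let $f:X\to I$ be affine on the simplices of $T'$, equal to $0$ at the barycentres of simplices of dimension less than $k$, and equal to $1$ at the other barycentres. The sets $f^{-1}(0)$ and $f^{-1}(1)$ have dimensions $k-1$ and $n-k$. Their union $P$ has dimension $n-k$, because $k-1\le n-k$.

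For a small $\tau>0$ put $G(x,t):=G_0(f(x),t)$, where
$$G_0(c,t):=\min\{\max(c,\tau-t),\ \max(1-c,t-1+\tau)\}\qquad((c,t)\in I^2).$$
Then $G^{-1}(0)\subset P\times I$. For $0<s<\tau$, the set $[G_0\ge s]$ is the polygon
$$R=\big([0,s]\times[0,\tau-s]\big)\cup\big([s,1-s]\times I\big)\cup\big([1-s,1]\times[1-\tau+s,1]\big).$$
It is a strip which runs to the right, then upwards, and then to the right again. Cut it at the two bends by the segments joining the inner and outer corners, and in between by horizontal segments. This gives a chain of quadrilaterals of height at most $\tau$.

Map consecutive vertical strips of $I^2$ onto these quadrilaterals. We get a PL homeomorphism $\omega=(\omega_1,\omega_2):I^2\to R$ such that $\omega_2$ varies by at most $\tau$ on each vertical segment. We can arrange that $\omega$ maps $\{c\}\times I$ onto $R\cap(\{c\}\times I)$ for $c\notin(s/2,1-s/2)$.

A simplicial map is a product over the interior of a simplex. So there is a PL homeomorphism
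$$\Psi:f^{-1}(\tfrac12)\times[\tfrac s2,1-\tfrac s2]\to f^{-1}\big([\tfrac s2,1-\tfrac s2]\big)$$
such that $f(\Psi(y,c))=c$ and each path $\Psi(y,\cdot)$ stays in one simplex of $T'$. Define
$$J(\Psi(y,c),t):=\big(\Psi(y,\omega_1(c,t)),\,\omega_2(c,t)\big),$$
and put $J(x,t):=(x,\omega_2(f(x),t))$ for the remaining $x$. This gives (ii), with $b(x)=\omega_2(f(x),0)$.

It remains to put $P$ in general position. After a generic small rotation of $\R^{n+1}$, the linear spans of the simplices of $P$ are in general position with those of the simplices of $T_0$. The radial projection $P'$ of the rotated polyhedron to $X$ then satisfies the dimension condition in (i). Follow the rotation by the radial projection on the vertices of a suitable fine triangulation, and extend simplicially. This is a PL homeomorphism of $X$, close to the identity, which takes $P$ onto $P'$. Transport $G$, $J$ and $b$ by it.
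\end{proof}

We now realize the fold by cutting the polytope. The part of $M$ which is to be removed becomes a union of bad facets.

\begin{proposition}\label{cut}
Let $(Q,E)$ be a model, $1\le i\le m$ and $\eta>0$. There are a model $(Q',E')$ with $d_H(Q,Q')<\eta$ and a function $b:X\to I$ such that
$$|E'(x,t)-E(x,t_1,\dots,t_{i-1},b(x),t_{i+1},\dots,t_m)|<\eta\qquad(x\in X,\ t\in I^m).$$
\end{proposition}
\begin{proof}
We may take $i=1$, and it suffices to obtain the estimates with a fixed multiple of $\eta$. By Proposition \ref{round}, we may assume that the good facets of $Q$ have diameter less than $\eta$.

\emph{Step 1: a subdivision of $\partial Q$.} Let $\Sigma_0$ be the barycentric subdivision of $\partial Q$, and let $L_0$ be its full subcomplex which triangulates $M$. The map $r$ is simplicial from some subdivision of $L_0$ to some triangulation $T_0$ of $X$. Apply Proposition \ref{fold} to $T_0$, with an accuracy at which $E$ varies by less than $\eta$. Put
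$$g(E(x,t)):=G(x,t_1),\qquad Z:=g^{-1}(0)\subset r^{-1}(P).$$
Preimages under affine surjections preserve codimension. Hence
\begin{equation}\label{codim}
\dim(Z\cap\lambda)\le\dim\lambda-k\quad\text{for every $\lambda\in L_0$ which meets }Z .
\end{equation}

Every subdivision of a complex is refined by an iterated derived subdivision \cite[Lemma 4]{Zee}. So $L_0$ has an iterated derived subdivision $L_1$ on whose simplices $g$ is affine. Let $s>0$ be small, and smaller than all positive values of $g$ at the vertices of $L_1$. Form a derived subdivision $L_2$ of $L_1$. In each simplex on which $g$ takes both zero and positive values, place the new vertex on the level $g=s$.

Then $Z$ is a full subcomplex of $L_2$. The full subcomplex $L$ spanned by the other vertices triangulates
$$[g\ge s]=E\big(J(X\times I)\times I^{m-1}\big).$$
In particular, $L$ is a PL manifold of dimension $N-1$.

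The passage from $L_0$ to $L_2$ is a sequence of stellar subdivisions. Perform them in $\Sigma_0$ and call the result $\Sigma$. Then $L$ is a full subcomplex of $\Sigma$.

We claim that every maximal simplex of $\Sigma$ has at least $k$ vertices in $L$. A maximal simplex of $\Sigma_0$ is a join $\lambda*\zeta$, where $\lambda\in L_0$ and $\zeta$ has no vertex in $M$. By \eqref{skel}, $\dim\lambda\ge k-1$. The maximal simplices of $\Sigma$ inside it are the joins $\lambda'*\zeta$ with $\lambda'\in L_2$, $\lambda'\subset\lambda$ and $\dim\lambda'=\dim\lambda$. The vertices of $\lambda'$ which lie in $Z$, if there are any, span a simplex in $Z\cap\lambda$. By \eqref{codim}, at least $k$ vertices of $\lambda'$ lie in $L$.

\emph{Step 2: the polytope.} The nerve of a simple polytope is the simplicial complex formed by the sets of facets with nonempty intersection. A sufficiently shallow truncation of a face gives a simple polytope, and it changes the nerve by the stellar subdivision of the corresponding simplex.

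Truncate the faces of $Q$ in order of increasing dimension. This produces the nerve $\Sigma_0$, and the facet corresponding to the barycentre of a face $F$ lies close to $F$. Further truncations produce a simple polytope $Q'$ with nerve $\Sigma$. Let $H_v$ be the facet of $Q'$ corresponding to the vertex $v$.

Each new facet lies close to the facets corresponding to the vertices of the subdivided simplex. Thus, if all truncations are shallow enough, $d_H(Q,Q')<\eta$. Moreover, for a vertex $v\in M$, the facet $H_v$ lies within $\eta$ of the smallest face of $Q$ containing $v$. So it lies within $2\eta$ of $v$.

Declare $H_v$ good when $v\in L$, and let $M'$ be the union of the good facets. By Step 1, every vertex of $Q'$ lies in at least $k$ good facets.

\emph{Step 3: the parametrization.} For $\sigma\in L$, let $D_\sigma$ be the dual cell of $\sigma$ in the manifold $L$, and let $F_\sigma:=\bigcap_{v\in\sigma}H_v$. Both are PL balls of dimension $N-1-\dim\sigma$. Since $L$ is full, the two families have the same intersection pattern. We construct compatible PL homeomorphisms $D_\sigma\to F_\sigma$ by downward induction on $\dim\sigma$.

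At the step $\sigma$, the map is already defined on the union of the $D_{\sigma'}$ with $\sigma\subsetneq\sigma'\in L$. If $\sigma$ does not lie in the boundary of $L$, its links in $L$ and in $\Sigma$ coincide. The union is then $\partial D_\sigma$, and it is mapped onto $\partial F_\sigma$. Otherwise the union is a ball of full dimension in $\partial D_\sigma$, and it is mapped onto such a ball in $\partial F_\sigma$. In both cases the map extends to a PL homeomorphism $D_\sigma\to F_\sigma$ \cite[Chapter 3]{RS}.

We obtain a PL homeomorphism $\beta:L\to M'$ with $\beta(D_v)=H_v$. It moves points by at most $3\eta$. The map
$$E'(x,t):=\beta\big(E(J(x,t_1),t_2,\dots,t_m)\big)$$
satisfies the required estimate with $4\eta$.
\end{proof}

\begin{theorem}\label{flex}
Let $n\ge2k-1$. The sphere $S^n$ carries generating classes satisfying $(S_k)$ of every finite dimension at least $n+2$, and of infinite dimension.
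\end{theorem}
\begin{proof}
To obtain dimension $N+1$, put $N_j:=N$ for all $j\ge0$. To obtain infinite dimension, put $N_j:=n+1+j$. Let $\pi_j$ be the projection onto the first $N_j$ coordinates. We construct models $(Q_j,E_j)$ in $\R^{N_j}$, starting from any model in $\R^{N_0}$ and from $\eta_1=1$. We write $F_j(x):=r_j^{-1}(x)$.

At step $j\ge1$, take the previous model. If $N_j>N_{j-1}$, multiply it by $I$ and declare the two new facets bad. Call the result $(Q,E)$. Apply Proposition \ref{cut} successively to all coordinates of the cube, and then apply Proposition \ref{round}. With sufficiently small accuracies, we get $|E_j(x,t)-E(x,b(x))|<\eta_j$ for some map $b$ of $X$ into the cube. Hence we can arrange that
\begin{itemize}
\item[(a)] $\diam F_j(x)\le2\eta_j$, the set $\pi_{j-1}F_j(x)$ lies within $\eta_j$ of $F_{j-1}(x)$, and $d_H(\pi_{j-1}Q_j,Q_{j-1})\le\eta_j$.
\end{itemize}
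The inverse of a parametrization is uniformly continuous. So the final application of Proposition \ref{round} can be made so accurate that $r_j$ maps each good facet onto a set of diameter less than $1/j$. By compactness, there is $c_j>0$ such that
\begin{itemize}
\item[(b)] $\diam r_j(M_j\cap[\lambda\le c_j])<1/j$ whenever $\lambda$ is an affine function with unit gradient which is nonnegative on $Q_j$ and vanishes on a good facet.
\end{itemize}
Choose $\eta_{j+1}$ so that $\rho_j:=2\eta_{j+1}$ is smaller than $\eta_j$, $c_j/j$ and the inradius of $Q_j$.

By (a), the maps $\pi_jE_i(\cdot,0)$ converge uniformly, as $i\to\infty$, to a continuous map $h_j:X\to\R^{N_j}$. We have $h_j=\pi_jh_i$ for $i\ge j$, and
\begin{equation}\label{near}
\operatorname{dist}(h_j(x),F_j(x))\le\rho_j,\qquad d_H(h_j(X),M_j)\le3\eta_j .
\end{equation}
Let $\Phi$ consist of all functions $\lambda\circ h_j$, where $j\ge1$ and $\lambda$ is affine.

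\emph{Dimension.} Since $Q_i=\conv M_i$, the sets $\pi_jQ_i$ converge to $K_j:=\conv h_j(X)$. By (a), $d_H(K_j,Q_j)\le\rho_j$, which is less than the inradius of $Q_j$. So $K_j$ lies in no hyperplane, and $\Phi$ has the required dimension.

\emph{Condition $(S_k)$.} Let affine functions $\lambda_1,\dots,\lambda_k$ be smaller than some $-c<0$ at a point of $K_j$. For large $i$, the same holds at a point of $\pi_jQ_i$. By Proposition \ref{faces} and \eqref{skel}, it holds at a point of $\pi_jM_i$. Taking $i$ large in \eqref{near}, we find $x\in X$ at which all the functions $\lambda_l\circ h_j$ are negative.

\emph{Generation.} Let $x\in X$. By \eqref{near}, some $y\in F_j(x)$ is within $\rho_j$ of $h_j(x)$. Take $\lambda$ as in (b) with $\lambda(y)=0$, and put
$$\varphi_j:=1-(\lambda\circ h_j+\rho_j)/c_j .$$
Then $\varphi_j\le1$ on $X$ and $\varphi_j(x)\ge1-2/j$. If $\varphi_j(x')>0$, then $F_j(x')$ meets $[\lambda\le c_j]$, and so $|x'-x|<1/j$ by (b).

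Now let $f:X\to\bar\R$ be lower semicontinuous, and let $\alpha_0<\alpha<f(x)$ with $\alpha_0\le\inf f$. For large $j$ we have $\alpha_0+(\alpha-\alpha_0)\varphi_j\le f$. The values of these minorants at $x$ tend to $\alpha$. Hence $f$ is $\Phi$-convex.
\end{proof}

\section{Main results}

We now state the results on $\R^n$. Recall that a class is a linear space of continuous functions containing the constants.

\begin{theorem}\label{main}
Let $2\le k\le n+1$.
\begin{itemize}
\item[(i)] If $n\le2k-3$, every generating $k$-minimax class on $\R^n$ has dimension $n+2$. The class $\spn\Phi_{lsc}$ is an example.
\item[(ii)] If $n=2k-2$, every generating $k$-minimax class on $\R^n$ has dimension at most $3k$. One of dimension $3k$ exists if and only if $k\in\{2,3,5,9\}$.
\item[(iii)] If $n\ge2k-1$, there are generating $k$-minimax classes $\Phi$ on $\R^n$ of every finite dimension at least $n+2$, and of infinite dimension. They can be chosen so that every $\Phi_{lsc}$-convex function $f:\R^n\to\bar\R$ is $\Phi$-convex.
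\end{itemize}
\end{theorem}
\begin{proof}
Assertions (i) and (ii) follow from Proposition \ref{equiv}, Theorem \ref{rigid} and Example \ref{ex}.

For (iii), take a class on $S^n$ from Theorem \ref{flex}, and let $\Phi_0$ be its uniform closure. It satisfies $(S_k)$: approximate the $k$ functions from above and pass to a limit of the weights. The Banach space $\Phi_0$ is separable. By Mazur's theorem, the concave function $\varphi\mapsto\min\varphi$ is G\^ateaux differentiable at some $\psi\in\Phi_0$. Since $\Phi_0$ separates points, $\psi$ has a unique minimizer $p$. We may assume $\psi(p)=0$.

On $S^n\setminus\{p\}$ put $\Phi:=\Phi_0/\psi$. This class has the same dimension as $\Phi_0$ and satisfies $(S_k)$. Let $f$ be lower semicontinuous with a minorant in $\Phi$. Then $\psi f$ is bounded below, so it extends to a lower semicontinuous function on $S^n$. The extension is $\Phi_0$-convex, and hence $f$ is $\Phi$-convex.

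Finally, the positive function $1/\psi\in\Phi$ tends to infinity at $p$. After a radial change of variable, we can identify $S^n\setminus\{p\}$ with $\R^n$ so that $1/\psi(x)\ge c(1+|x|^2)$ for some $c>0$. Then every $\Phi_{lsc}$-convex function has a minorant in $\Phi$, and so it is $\Phi$-convex.
\end{proof}

For two functions we obtain the following minimax theorem, for the payoffs considered in \cite{BS16}.

\begin{theorem}
Let $n\ge3$. There is an infinite-dimensional generating class $\Phi$ on $\R^n$ with the following property. Let $Y$ be a nonempty convex set, and let $a:\R^n\times Y\to\bar\R$ be $\Phi_{lsc}$-convex in $x$ and concave in $y$. Then every $a(\cdot,y)$ is $\Phi$-convex, and the following conditions are equivalent:
\begin{itemize}
\item[(i)] for every real $\alpha<\inf_x\sup_ya(x,y)$ there are $y_1,y_2\in Y$ and $\varphi_1,\varphi_2\in\Phi$ with $\varphi_i\le a(\cdot,y_i)$ and $[\varphi_1<\alpha]\cap[\varphi_2<\alpha]=\emptyset$;
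\item[(ii)] $\sup_y\inf_xa(x,y)=\inf_x\sup_ya(x,y)$.
\end{itemize}
On $\R$ and on $\R^2$, the largest dimensions of generating $2$-minimax classes are $3$ and $6$, and they are attained by the quadratic polynomials.
\end{theorem}
\begin{proof}
Apply Theorem \ref{main} and Example \ref{ex} with $k=2$.
\end{proof}

\begin{remark}
The members of the classes in Theorem \ref{main}(iii) are only shown to be continuous, and we do not claim that these classes contain $\Phi_{lsc}$. For $n=2k-2$ and $k\notin\{2,3,5,9\}$, the largest dimension lies between $2k$ and $3k-1$. We have not determined its exact value.
\end{remark}

\end{document}
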